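\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[numbers,sort]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}} \def\R{\mathbb{R}} \def\fO{\mathcal{O}} \def\fF{\mathcal{F}}
\def\va{\mathbf{a}} \def\ve{\mathbf{e}} \def\vg{\mathbf{g}} \def\vr{\mathbf{r}}
\def\vv{\mathbf{v}} \def\vw{\mathbf{w}} \def\vx{\mathbf{x}} \def\vy{\mathbf{y}}
\def\vz{\mathbf{z}} \def\vzero{\mathbf{0}} \def\vone{\mathbf{1}}
\def\mG{\mathbf{G}} \def\mP{\mathbf{P}} \def\mV{\mathbf{V}} \def\mW{\mathbf{W}}
\def\mX{\mathbf{X}} \def\mY{\mathbf{Y}} \def\mZ{\mathbf{Z}}
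\def\FG{\mathrm{FastGossip}} \def\Clip{\mathbf{Clip}} \def\DOCS{DOC$^2$S}

\title{A Short Energy Proof for Decentralized Nonsmooth\\ Nonconvex Optimization with Client-Data Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Chen, Chen, Gao and Luo that their decentralized method \DOCS{} finds a $(\delta,\epsilon)$-Goldstein stationary point on every client. We keep their algorithm and assumptions, and we track the part of the momentum that clipping removes. One telescoping sum shows that this part controls the average gradient of an epoch, and another shows that it is paid for by a loss of energy. The inequality behind the second sum is convex, so it passes directly from the clients to their average. The proof needs no regret bound, no comparator and no separate smooth case. It gives explicit parameters, with a number of gossip steps per iteration that is independent of $\delta$ and $\epsilon$.
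\end{abstract}

\section{Introduction}

Objectives that are neither smooth nor convex are common in machine learning, and their data are often spread over a network. We consider the problem
\begin{equation}\label{eq:problem}
\min_{\vx\in\R^d} f(\vx)=\frac1n\sum_{i=1}^n f_i(\vx),
\qquad f_i(\vx)=\E_{\xi_i\sim\mathcal D_i}[F_i(\vx;\xi_i)],
\end{equation}
where client $i$ can sample gradients of the Lipschitz function $f_i$ and exchange vectors with its neighbors. The goal is a $(\delta,\epsilon)$-Goldstein stationary point, that is, a point such that some convex combination of subgradients taken within distance $\delta$ has norm at most $\epsilon$.

On a single machine, \citet{zhang} obtained the first finite-time guarantees for this criterion. \citet{cutkosky} reached the optimal rate $\fO(\delta^{-1}\epsilon^{-3})$ with their online-to-nonconvex conversion, in which an online learner chooses the steps and its regret bounds the stationarity measure. \citet{kornowski} combined a clipped form of this method with randomized smoothing.

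Over a network, \citet{linz} studied gradient-free methods, and \citet{sahinoglu} ran the conversion with a decentralized online learner. \citet{chen} added client-data sampling and accelerated gossip. Their main theorem states that the resulting method, \DOCS, succeeds on every client after $\fO((L^2+\sigma^2/b)\Delta\delta^{-1}\epsilon^{-3})$ iterations, each with $b$ samples and $\tilde\fO(\gamma^{-1/2})$ gossip steps. Here $L$ is the Lipschitz constant, $\sigma^2$ the variance bound, $\gamma$ the spectral gap and $\Delta$ the initial gap in function value. Their proof uses twelve lemmas. It treats smooth functions first, splits the progress of an epoch into three terms around a comparator chosen in hindsight, bounds the regret of an auxiliary sequence, and estimates the error of exchanging clipping with averaging.

More recently, \citet{wan} gave a modular reduction of problem~\eqref{eq:problem} to decentralized online convex optimization, which they combine with regret and consensus bounds for a follow-the-regularized-leader method. Their algorithm differs from \DOCS, and their reduction is stated for the network average of the iterates.

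In this paper, we prove the theorem of \citet{chen} from the elementary inequality
\begin{equation}\label{eq:key}
\|\vv\|^2+2D\|\vy-\vv\|\le\|\vy\|^2,
\qquad\text{where $\vv$ is $\vy$ clipped to norm at most $D$}.
\end{equation}
If $\vv$ is read as a velocity, it says that clipping dissipates kinetic energy in proportion to the momentum it removes. This simplifies the analysis in three ways.
\begin{itemize}
\item The average gradient of an epoch is bounded by the triangle inequality. No comparator or regret decomposition appears.
\item The left side of \eqref{eq:key} is convex in $(\vv,\vy)$, so we can average it over the clients. We never exchange clipping with averaging, and we need no auxiliary sequence.
\item We work with the smoothed objective along the mean trajectory from the start. Client sampling, data sampling and smoothing then form one martingale, and one bias estimate serves for both descent and stationarity.
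\end{itemize}
We import only the basic properties of uniform smoothing and the contraction rate of accelerated gossip, both of which the original proof also uses. Table~\ref{tab:compare} compares the arguments, and Remark~\ref{rem:gap} explains how the initial gap must be read.

\begin{table}[t]
\centering\small
\caption{Three analyses that give $\fO(\delta^{-1}\epsilon^{-3})$ iterations for problem~\eqref{eq:problem}.}\label{tab:compare}
\medskip
\begin{tabular}{llll}
\toprule
 & \citet[Theorem 1]{chen} & \citet[Theorem 1]{wan} & Theorem~\ref{thm:main}\\
\midrule
Algorithm & \DOCS & D-ONC & \DOCS\\
Output & on every client & network average & on every client\\
Main tool & regret of an auxiliary sequence & decentralized regret bound & inequality \eqref{eq:key}\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. The use of random interpolation and epoch averages is due to \citet{zhang} and \citet{cutkosky}. Controlling the disagreement of local gradients through smoothing follows \citet{sahinoglu}. A shared interpolation weight lets gossip cancel the resulting factor $\sqrt d$, a point used in \citep{chen} and emphasized in \citep{wan}. Potential plus kinetic energy is the classical Lyapunov function for the heavy-ball method of \citet{polyak}, and summing a projection inequality over the agents is familiar from \citet{nedic}. Finally, our two telescoping sums together amount to a comparator-free form of the analysis of online gradient descent on a ball \citep{zinkevich}. Our contribution is to organize the proof around the clipping residual.

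\section{Preliminaries}

This section recalls the setting of \citet{chen} and the facts we need about smoothing.

\subsection{Notation and Assumptions}

The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. A matrix $\mZ\in\R^{n\times d}$ has rows $\vz_1,\dots,\vz_n$, one per client. We write $\bar\vz$ for their mean and $\mZ^\perp$ for the matrix with rows $\vz_i-\bar\vz$, so that
\begin{equation}\label{eq:var}
\|\mZ^\perp\|^2=\|\mZ\|^2-n\|\bar\vz\|^2=\frac1{2n}\sum_{i,j=1}^n\|\vz_i-\vz_j\|^2 .
\end{equation}
The following assumptions are in force throughout.

\begin{assumption}\label{asm:lip}
Every $f_i$ is $L$-Lipschitz, where $L>0$.
\end{assumption}

\begin{assumption}
The infimum $f^*$ of $f$ is finite.
\end{assumption}

\begin{assumption}\label{asm:oracle}
For every $i$ and almost every $\vx$, the oracle satisfies $\E[\nabla F_i(\vx;\xi_i)]=\nabla f_i(\vx)$ and $\E\|\nabla F_i(\vx;\xi_i)-\nabla f_i(\vx)\|^2\le\sigma^2$.
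\end{assumption}

\begin{assumption}\label{asm:P}
The mixing matrix $\mP\in\R^{n\times n}$ is symmetric, positive semidefinite and doubly stochastic, and its nonzero off-diagonal entries correspond to the edges of the network. Its spectral gap $\gamma=1-\lambda_2(\mP)$ is positive.
\end{assumption}

\subsection{Goldstein Stationary Points}

The Clarke subdifferential $\partial f(\vx)$ is the convex hull of all limits of gradients along sequences that tend to $\vx$.

\begin{definition}[\citet{goldstein,zhang}]
Let $\partial_\delta f(\vx)$ be the convex hull of $\bigcup_{\|\vy-\vx\|\le\delta}\partial f(\vy)$, and let $\|\nabla f(\vx)\|_\delta$ be the smallest norm of an element of this set. The point $\vx$ is $(\delta,\epsilon)$-Goldstein stationary if $\|\nabla f(\vx)\|_\delta\le\epsilon$.
\end{definition}

\subsection{Randomized Smoothing}

For a function $h$ and a radius $\mu>0$, let $h_\mu(\vx)=\E[h(\vx+\mu\vz)]$, where $\vz$ is uniform on the unit ball.

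\begin{proposition}[{\citet[Proposition 2.3 and Theorem 3.1]{lint}}]\label{prop:smooth}
If $h:\R^d\to\R$ is $L$-Lipschitz, then
(a) $|h_\mu-h|\le\mu L$;
(b) $h_\mu$ is differentiable and $\nabla h_\mu$ is $(c_0\sqrt d L/\mu)$-Lipschitz, for an absolute constant $c_0\ge1$;
(c) $\nabla h_\mu(\vx)=\E[\nabla h(\vx+\mu\vz)]\in\partial_\mu h(\vx)$.
\end{proposition}

We write $\Delta=f(\vzero)-f^*$ and $\Delta_\mu=f_\mu(\vzero)-\inf f_\mu$ for the initial gaps of $f$ and $f_\mu$. Since $f_\mu\ge f^*$, part (a) gives $\Delta_\mu\le\Delta+\mu L$.

\section{The Algorithm}

Algorithm~\ref{alg:main} restates \DOCS. We have only named the intermediate matrix $\mY_t$ and indexed the zero initial momentum as $\mV_1$. The map $\Clip(\cdot,D)$ projects each row onto the ball of radius $D$ about the origin. The map $\FG(\mZ,\mP,R)$ returns the matrix $\mZ^{(R)}$ defined by
\[
\mZ^{(-1)}=\mZ^{(0)}=\mZ,\qquad
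\mZ^{(r+1)}=(1+\phi)\mP\mZ^{(r)}-\phi\mZ^{(r-1)},\qquad
\phi=\frac{1-\sqrt{1-\lambda_2(\mP)^2}}{1+\sqrt{1-\lambda_2(\mP)^2}} .
\]
Each draw uses fresh independent randomness.

\begin{algorithm}[ht]
\caption{\DOCS{} \citep{chen}}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\mX_0=\mV_1=\vzero$
\FOR{$t=1,\dots,KT$}
\STATE $\mX_t=\FG(\mX_{t-1}+\mV_t,\mP,R)$
\STATE draw $s_t$ uniformly from $[0,1]$ and set $\mW_t=\mX_{t-1}+s_t\mV_t$
\STATE draw $(b_{t,1},\dots,b_{t,n})\sim\mathrm{Multinomial}(b,\vone/n)$
\STATE draw $\vz_{t,i}$ uniformly from the unit ball and $\xi_{t,i,j}\sim\mathcal D_i$, for $i\in[n]$ and $j\in[b_{t,i}]$
\STATE let $\mG_t$ have rows $\vg_{t,i}=\sum_{j=1}^{b_{t,i}}\nabla F_i(\vw_{t,i}+\mu\vz_{t,i};\xi_{t,i,j})$
\STATE $\mY_t=\FG(\mV_t-\eta n\mG_t/b,\mP,R)$ and $\mV_{t+1}=\Clip(\mY_t,D)$
\ENDFOR
\STATE client $i$ draws $k$ uniformly from $[K]$ and outputs $\vw_i^{\rm out}=\hat\vw_i^{(k)}$, where\\
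$\hat\vw_i^{(k)}=\frac1T\sum_{t\in I_k}\vw_{t,i}$ and $I_k=\{(k-1)T+1,\dots,kT\}$
\end{algorithmic}
\end{algorithm}

\section{The Complexity Analysis}

We first state three short lemmas, on clipping, sampling and consensus, and then the main theorem. The proofs are in Appendices~\ref{app:basic}--\ref{app:main}. Fix $\mu\in(0,\delta/2]$ and positive integers $b,K,T$. We abbreviate
\[
M=\sqrt{L^2+\sigma^2/b},\qquad \alpha=\frac{M}{\sqrt T},\qquad \kappa=\frac{\mu}{c_0\sqrt d\,\delta}\le1,
\]
and we always run Algorithm~\ref{alg:main} with
\begin{equation}\label{eq:param}
D=\frac{\delta}{6T},\qquad \eta=\frac{D}{M\sqrt T},\qquad
R=\left\lceil\frac4{\sqrt\gamma}\log\frac{8\sqrt n}{\kappa}\right\rceil .
\end{equation}

\subsection{Analysis of One Iteration}

\begin{proposition}[{\citet[Proposition 1]{ye}}]\label{prop:gossip}
The matrix $\mZ^{(R)}=\FG(\mZ,\mP,R)$ has the same row mean as $\mZ$, and
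$\|(\mZ^{(R)})^\perp\|\le\sqrt{14}\,\big(1-(1-1/\sqrt2)\sqrt\gamma\big)^R\,\|\mZ^\perp\|$.
\end{proposition}

Define the mean stochastic gradient and the \emph{clipping residual} by
\[
\hat\vg_t=\frac1b\sum_{i=1}^n\vg_{t,i}
\qquad\text{and}\qquad
\vr_t=\frac{\bar\vy_t-\bar\vv_{t+1}}{\eta}.
\]
Because gossip preserves means, the averages obey the exact recursion
\begin{equation}\label{eq:mean}
\bar\vx_t=\bar\vx_{t-1}+\bar\vv_t,\qquad
\bar\vy_t=\bar\vv_t-\eta\hat\vg_t,\qquad
\bar\vv_{t+1}=\bar\vv_t-\eta(\hat\vg_t+\vr_t),
\end{equation}
with $\|\bar\vv_t\|\le D$. This describes a particle with a speed limit, on which $\vr_t$ acts as a brake. The first lemma measures the energy that braking removes.

\begin{lemma}\label{lem:clip}
For any $\mY\in\R^{n\times d}$, the matrix $\mV=\Clip(\mY,D)$ satisfies $\|\mV^\perp\|\le\|\mY^\perp\|$ and
\[
\|\bar\vv\|^2+2D\|\bar\vy-\bar\vv\|\le\|\bar\vy\|^2+\frac1n\|\mY^\perp\|^2 .
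\]
\end{lemma}

Let $\fF_t$ be the $\sigma$-field generated by $s_t$ and all draws of the first $t-1$ iterations. We split $\hat\vg_t$ into a true gradient, a bias and a noise term:
\begin{equation}\label{eq:split}
\hat\vg_t=\nabla f_\mu(\bar\vw_t)+\bm\beta_t+\bm\zeta_t,\qquad
\bm\beta_t=\E[\hat\vg_t\mid\fF_t]-\nabla f_\mu(\bar\vw_t),\qquad
\bm\zeta_t=\hat\vg_t-\E[\hat\vg_t\mid\fF_t].
\end{equation}
The next two lemmas control the noise and the bias.

\begin{lemma}\label{lem:sample}
We have $\E[\hat\vg_t\mid\fF_t]=\frac1n\sum_{i=1}^n\nabla(f_i)_\mu(\vw_{t,i})$. Both $\E\|\hat\vg_t\|^2$ and $\E\|\mG_t/b\|^2$ are at most $M^2$.
\end{lemma}

\begin{lemma}\label{lem:consensus}
We have $\|\mX_t^\perp\|\le\kappa D$,\; $\E\|\mY_t^\perp\|^2\le n(\kappa\eta M)^2$,\; and $\E\|\bm\beta_t\|\le\alpha/2$.
\end{lemma}

\subsection{Analysis of the Whole Run}

The velocity in \eqref{eq:mean} is bounded, so the gradients and the residuals nearly cancel over an epoch. By Lemma~\ref{lem:clip}, each residual consumes an amount $D\|\vr_t\|$ of the energy $f_\mu(\bar\vx_{t-1})+\|\bar\vv_t\|^2/(2\eta)$, which is bounded below. These two facts give the main result.

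\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:lip}--\ref{asm:P}, Algorithm~\ref{alg:main} with $\mu\in(0,\delta/2]$ and the parameters \eqref{eq:param} satisfies
\[
\E\|\nabla f(\vw_i^{\rm out})\|_\delta\le\frac{6\Delta_\mu}{\delta K}+\frac{5M}{\sqrt T}
\qquad\text{for every } i\in[n].
\]
In particular, $\E\|\nabla f(\vw_i^{\rm out})\|_\delta\le\epsilon$ on every client if
\[
T=\left\lceil\frac{100(L^2+\sigma^2/b)}{\epsilon^2}\right\rceil
\qquad\text{and}\qquad
K=1+\left\lfloor\frac{12\Delta_\mu}{\delta\epsilon}\right\rfloor .
\]
\end{theorem}

The case $\mu=\delta/2$ is Theorem~1 of \citet{chen}. In that case $R=\lceil4\gamma^{-1/2}\log(16c_0\sqrt{nd})\rceil$ depends only on the network and the dimension.

\begin{corollary}\label{cor:complexity}
Let $\epsilon\le L$, $\delta\le\Delta/L$ and $\mu=\delta/2$. The guarantee of Theorem~\ref{thm:main} is reached after
$N=KT=\fO((L^2+\sigma^2/b)\Delta\delta^{-1}\epsilon^{-3})$
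iterations. These use $bN$ samples, $\fO(N\gamma^{-1/2}\log(2nd))$ communication rounds, and at most $N(2b/n+\log n)$ computation rounds in expectation.
\end{corollary}

\begin{remark}\label{rem:gap}
\citet{chen} write $K=\fO(\Delta\delta^{-1}\epsilon^{-1})$. Their proof is run on $f_{\delta/2}$, so the gap that enters it is $\Delta_{\delta/2}$, as in Theorem~\ref{thm:main}. If $\Delta$ means $f(\vzero)-f^*$, we obtain the same bound whenever $\delta=\fO(\Delta/L)$. For arbitrary $\delta$ one can shrink the smoothing radius, as in \citep{kornowski}: the choice $\mu=\min\{\delta/2,\delta\epsilon/L\}$ gives $K\le13+12\Delta/(\delta\epsilon)$ and changes only the logarithm in $R$. Some such convention is necessary. Appendix~\ref{app:gap} shows that the statement with $\mu=\delta/2$, the unsmoothed gap and unrestricted $\delta$ is false.
\end{remark}

\begin{remark}
Iteration $t$ takes $\max_i b_{t,i}$ computation rounds. Our count agrees with the bound $\tilde\fO(Nb/n)$ of \citep[Corollary 2]{chen} when $b\ge n$. For smaller $b$ the factor $b/n$ must be replaced by $1$, since every iteration takes at least one round.
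\end{remark}

\section{Conclusion}

The guarantee of \DOCS{} follows from a momentum balance and an energy balance for the network average, linked by one convex inequality for clipping. It would be interesting to know whether the same argument gives sharp bounds with a single gossip step per iteration, or with compressed communication.

\begin{thebibliography}{99}

\bibitem[Chen et~al.(2026)]{chen}
Cheng Chen, Xinyan Chen, Weiguo Gao, and Luo Luo.
Decentralized nonsmooth nonconvex optimization with client-data sampling.
arXiv:2601.19381, 2026.

\bibitem[Cutkosky et~al.(2023)]{cutkosky}
Ashok Cutkosky, Harsh Mehta, and Francesco Orabona.
Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion.
In \emph{International Conference on Machine Learning}, 2023.

\bibitem[Goldstein(1977)]{goldstein}
A.~A. Goldstein.
Optimization of Lipschitz continuous functions.
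\emph{Mathematical Programming}, 13:14--22, 1977.

\bibitem[Kornowski and Shamir(2024)]{kornowski}
Guy Kornowski and Ohad Shamir.
An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization.
\emph{Journal of Machine Learning Research}, 25(122):1--14, 2024.

\bibitem[Lin et~al.(2022)]{lint}
Tianyi Lin, Zeyu Zheng, and Michael~I. Jordan.
Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization.
In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem[Lin et~al.(2024)]{linz}
Zhenwei Lin, Jingfan Xia, Qi Deng, and Luo Luo.
Decentralized gradient-free methods for stochastic non-smooth non-convex optimization.
In \emph{AAAI Conference on Artificial Intelligence}, 2024.

\bibitem[Nedi\'c et~al.(2010)]{nedic}
Angelia Nedi\'c, Asuman Ozdaglar, and Pablo~A. Parrilo.
Constrained consensus and optimization in multi-agent networks.
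\emph{IEEE Transactions on Automatic Control}, 55(4):922--938, 2010.

\bibitem[Polyak(1964)]{polyak}
Boris~T. Polyak.
Some methods of speeding up the convergence of iteration methods.
\emph{USSR Computational Mathematics and Mathematical Physics}, 4(5):1--17, 1964.

\bibitem[Sahinoglu and Shahrampour(2024)]{sahinoglu}
Emre Sahinoglu and Shahin Shahrampour.
An online optimization perspective on first-order and zero-order decentralized nonsmooth nonconvex stochastic optimization.
In \emph{International Conference on Machine Learning}, 2024.

\bibitem[Wan et~al.(2026)]{wan}
Yuanyu Wan, Lan Xue, Haomin Bai, Tong Wei, and Mingli Song.
Dimension-free decentralized nonsmooth nonconvex stochastic optimization.
arXiv:2610.05789, 2026.

\bibitem[Ye et~al.(2023)]{ye}
Haishan Ye, Luo Luo, Ziang Zhou, and Tong Zhang.
Multi-consensus decentralized accelerated gradient descent.
\emph{Journal of Machine Learning Research}, 24, 2023.

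\bibitem[Zhang et~al.(2020)]{zhang}
Jingzhao Zhang, Hongzhou Lin, Stefanie Jegelka, Suvrit Sra, and Ali Jadbabaie.
Complexity of finding stationary points of nonconvex nonsmooth functions.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem[Zinkevich(2003)]{zinkevich}
Martin Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{International Conference on Machine Learning}, 2003.

\end{thebibliography}

\appendix

\section{Proofs for Clipping and Sampling}\label{app:basic}

\subsection{Proof of Lemma~\ref{lem:clip}}
\begin{proof}
Projection onto a ball does not increase distances, so \eqref{eq:var} gives $\|\mV^\perp\|\le\|\mY^\perp\|$. Each row satisfies
\[
\|\vv_i\|^2+2D\|\vy_i-\vv_i\|\le\|\vy_i\|^2 .
\]
Indeed, this is an equality if $\|\vy_i\|\le D$, and otherwise it reads $2D\|\vy_i\|-D^2\le\|\vy_i\|^2$. Now average over $i$, using Jensen's inequality on the left and \eqref{eq:var} on the right.
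\end{proof}

\subsection{Proof of Lemma~\ref{lem:sample}}
\begin{proof}
The query points have densities, so almost surely Assumption~\ref{asm:oracle} applies to them and the vectors $\va_i=\nabla f_i(\vw_{t,i}+\mu\vz_{t,i})$ exist and have norm at most $L$. Condition on $\fF_t$, on the batch sizes and on the $\vz_{t,i}$. The rows $\vg_{t,i}$ are then independent, with means $b_{t,i}\va_i$ and variances at most $b_{t,i}\sigma^2$. Since $\sum_i b_{t,i}=b$, both $\|\sum_i\vg_{t,i}\|^2$ and $\sum_i\|\vg_{t,i}\|^2$ have conditional expectation at most $b^2L^2+b\sigma^2=b^2M^2$.

Given only $\fF_t$, the variables $b_{t,i}$ and $\va_i$ are independent. Their means are $b/n$ and, by Proposition~\ref{prop:smooth}(c), $\nabla(f_i)_\mu(\vw_{t,i})$. This gives the formula for $\E[\hat\vg_t\mid\fF_t]$.
\end{proof}

\section{Proof of the Consensus Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:consensus}]
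The contraction factor in Proposition~\ref{prop:gossip} is at most $4e^{-R\sqrt\gamma/4}\le\rho:=\kappa/(2\sqrt n)$. Put $\mY_0=\vzero$ and $q_t=(\E\|\mY_t^\perp\|^2)^{1/2}$. We have $\|\mV_t\|\le\sqrt nD$, and $\|\mV_t^\perp\|\le\|\mY_{t-1}^\perp\|$ by Lemma~\ref{lem:clip}. The triangle inequality and Lemma~\ref{lem:sample} therefore give
\[
\|\mX_t^\perp\|\le\rho\big(\|\mX_{t-1}^\perp\|+\sqrt nD\big)
\qquad\text{and}\qquad
q_t\le\rho\,(q_{t-1}+n\eta M).
\]
Both sequences start at zero and $\rho\le1/2$. By induction, $\|\mX_t^\perp\|\le2\rho\sqrt nD=\kappa D$ and $q_t\le2\rho n\eta M=\sqrt n\,\kappa\eta M$.

By Proposition~\ref{prop:smooth}(b), each $\nabla(f_i)_\mu$ is Lipschitz with constant $L/(\kappa\delta)$. Using Lemma~\ref{lem:sample}, the identity $\mW_t^\perp=\mX_{t-1}^\perp+s_t\mV_t^\perp$ and the bound $\eta M\le D$, we obtain
\[
\E\|\bm\beta_t\|\le\frac{L}{\kappa\delta}\cdot\frac{\E\|\mW_t^\perp\|}{\sqrt n}
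\le\frac{L}{\kappa\delta}(\kappa D+\kappa\eta M)\le\frac{2LD}{\delta}=\frac{L}{3T}\le\frac\alpha2 .\qedhere
\]
\end{proof}

\section{Proofs of the Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The choice of $\eta$ gives $\eta M^2/D=D/(\eta T)=\alpha$.

\medskip\noindent\textbf{Step 1: the energy bounds the residuals.}
Lemma~\ref{lem:clip} and \eqref{eq:mean} give
\[
\|\bar\vv_{t+1}\|^2+2\eta D\|\vr_t\|
\le\|\bar\vv_t\|^2-2\eta\langle\hat\vg_t,\bar\vv_t\rangle+\eta^2\|\hat\vg_t\|^2+\frac1n\|\mY_t^\perp\|^2 .
\]
By Lemmas~\ref{lem:sample} and~\ref{lem:consensus}, each of the last two terms has expectation at most $\eta^2M^2$. Next, $\bar\vw_t=\bar\vx_{t-1}+s_t\bar\vv_t$, where $s_t$ is uniform and independent of $(\bar\vx_{t-1},\bar\vv_t)$. Integrating over $s_t$ gives $\E\langle\nabla f_\mu(\bar\vw_t),\bar\vv_t\rangle=\E[f_\mu(\bar\vx_t)-f_\mu(\bar\vx_{t-1})]$. Since $\bar\vv_t$ is $\fF_t$-measurable and has norm at most $D$, the decomposition \eqref{eq:split} and Lemma~\ref{lem:consensus} yield
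\[
\E\langle\hat\vg_t,\bar\vv_t\rangle\ge\E[f_\mu(\bar\vx_t)-f_\mu(\bar\vx_{t-1})]-D\alpha/2 .
\]
Hence the expected energy $\Phi_t=\E\big[f_\mu(\bar\vx_{t-1})+\|\bar\vv_t\|^2/(2\eta)\big]$ satisfies
\[
D\,\E\|\vr_t\|\le\Phi_t-\Phi_{t+1}+\tfrac32D\alpha .
\]
We sum over $t$ and use $\Phi_1-\Phi_{KT+1}\le\Delta_\mu$ and $TD=\delta/6$ to get
\begin{equation}\label{eq:energy}
\frac1{KT}\sum_{t=1}^{KT}\E\|\vr_t\|\le\frac{6\Delta_\mu}{\delta K}+\frac32\alpha .
\end{equation}

\medskip\noindent\textbf{Step 2: the residuals bound the average gradient.}
By \eqref{eq:mean} and \eqref{eq:split},
\[
\nabla f_\mu(\bar\vw_t)=\frac{\bar\vv_t-\bar\vv_{t+1}}{\eta}-\bm\zeta_t-\bm\beta_t-\vr_t .
\]
Average this identity over $t\in I_k$. The first term telescopes to a vector of norm at most $2D/(\eta T)=2\alpha$. The $\bm\zeta_t$ are martingale differences with $\E\|\bm\zeta_t\|^2\le M^2$, so by orthogonality their average has expected norm at most $M/\sqrt T=\alpha$. The bias contributes at most $\alpha/2$. Thus
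\begin{equation}\label{eq:momentum}
\E\Big\|\frac1T\sum_{t\in I_k}\nabla f_\mu(\bar\vw_t)\Big\|\le\frac72\alpha+\frac1T\sum_{t\in I_k}\E\|\vr_t\| .
\end{equation}

\medskip\noindent\textbf{Step 3: the average gradient is a Goldstein subgradient for every client.}
Let $\tau,t\in I_k$. The points $\bar\vx_{\tau-1}$ and $\bar\vw_t$ lie on the polygonal path through $\bar\vx_{(k-1)T},\dots,\bar\vx_{kT}$, which has length at most $TD$. Also $\|\vw_{\tau,i}-\bar\vx_{\tau-1}\|\le\|\mX_{\tau-1}^\perp\|+D\le2D$ by Lemma~\ref{lem:consensus}. Averaging over $\tau$ gives
\[
\|\hat\vw_i^{(k)}-\bar\vw_t\|\le(T+2)D\le\delta/2 .
\]
Since $\mu\le\delta/2$, Proposition~\ref{prop:smooth}(c) shows that $\nabla f_\mu(\bar\vw_t)\in\partial_\mu f(\bar\vw_t)\subseteq\partial_\delta f(\hat\vw_i^{(k)})$. The last set is convex, so $\E\|\nabla f(\hat\vw_i^{(k)})\|_\delta$ is at most the left side of \eqref{eq:momentum}. Averaging over $k$ and inserting \eqref{eq:energy}, we conclude that
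\[
\E\|\nabla f(\vw_i^{\rm out})\|_\delta\le\frac{6\Delta_\mu}{\delta K}+5\alpha .
\]
For the stated $K$ and $T$, each of the two terms is at most $\epsilon/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:complexity}}
\begin{proof}
The hypotheses give $\epsilon\le M$, $\delta\epsilon\le\Delta$ and $\Delta_{\delta/2}\le3\Delta/2$, which yield the bound on $N$. An iteration uses $b$ samples and $2R$ communication rounds. Each $b_{t,i}$ is binomial, so Jensen's inequality gives
\[
\E\max_i b_{t,i}\le\log\sum_{i=1}^n\E e^{b_{t,i}}=\log n+b\log\Big(1+\frac{e-1}{n}\Big)\le\log n+\frac{2b}{n}.\qedhere
\]
\end{proof}

\section{The Role of the Initial Gap}\label{app:gap}

This appendix justifies the last claim of Remark~\ref{rem:gap}. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:gap}
Let $L\ge7\epsilon$ and $\Delta>2\delta\epsilon$. Fix $n\ge2$ and any $b,K,T,D,\eta$ with $KTD\le L\delta/(20\epsilon)$. For all large $d$ there is an instance with $\sigma=0$ and $f(\vzero)-f^*=\Delta$ on which Algorithm~\ref{alg:main}, with $\mu=\delta/2$ and any $R\ge1$, has $\E\|\nabla f(\vw_i^{\rm out})\|_\delta>\epsilon$.
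\end{proposition}

If $\Delta=3\delta\epsilon$ and $L/\epsilon$ is large enough, the hypothesis covers every choice $K=\fO(\Delta\delta^{-1}\epsilon^{-1})$ and $D=\fO(\delta/T)$.

\begin{proof}
We start the method in a narrow valley that the perturbed queries miss. Take $\mP=\vone\vone^\top/n$, so that gossip averages exactly, and let every $f_i$ equal
\[
f(\vx)=\max\Big\{0,\ \Delta-2\epsilon x_1+\min\Big\{\frac{L\,p(\vx)}2,\frac{L\delta}{10}\Big\}\Big\},
\qquad p(\vx)=\|(x_1-x_2,x_3,\dots,x_d)\| .
\]
Its Lipschitz constant is at most $2\epsilon+L/\sqrt2\le L$, and we have $f(\vzero)=\Delta$ and $f^*=0$.

Let $J$ be the segment from $\vzero$ to $KTD\,\ve_1$. A point $\vx$ within distance $\delta$ of $J$ has $x_1\le\delta+\min\{p(\vx),KTD\}$, and hence $f(\vx)\ge\Delta-2\delta\epsilon>0$. Near such a point, the derivative of $f$ along $\ve_1+\ve_2$ equals $-2\epsilon$. Therefore $\|\nabla f(\vw)\|_\delta\ge\sqrt2\,\epsilon$ for all $\vw\in J$.

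With probability tending to one as $d\to\infty$, the last $d-2$ coordinates of each of the $nKT$ vectors $\vz_{t,i}$ have norm at least $1/2$. On this event, a query made from a point of $J$ has $p\ge\delta/4$ and returns $-2\epsilon\ve_1$. By induction, each $\vv_{t,i}$ lies in $[0,D]\,\ve_1$ and each $\vw_{t,i}$ lies in $J$, so the outputs lie in $J$ as well. The claim follows once the event has probability greater than $1/\sqrt2$.
\end{proof}

\end{document}
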